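# A Short Proof of Logarithmic Online Regret for UCRL

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the regret bound of Auer and Ortner for the UCRL algorithm in unichain MDPs. In the analysis, each visit to a poorly explored state-action pair earns a fictitious reward equal to the mixing time. This makes every policy chosen from accurate estimates nearly optimal, while the fictitious rewards add up to only $O(\log T)$ in $T$ steps. One telescoping sum then yields the theorem, for the unmodified algorithm and without the second term of the original bound.

## 1 Introduction

### 1.1 Preliminaries

**Definition 1.** *A Markov decision process (MDP) $M$ has finite sets $S$ of states and $A$ of actions, and an arbitrary initial distribution. Action $a$ in state $s$ yields a random reward in $[0,1]$ with mean $r(s,a)$ and leads to $s'$ with probability $p(s,a,s')$. As in [1], $M$ is called* unichain *if every policy $\pi:S\to A$ induces an irreducible Markov chain.*

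Throughout, $M$ is unichain. We take $|S|\ge2$, as the definition of the parameter $\kappa_M$ below requires. Let $P_\pi$, $\mu_\pi$ and $r_\pi$ be the transition matrix, stationary distribution and vector of mean rewards of $\pi$. Writing $\mu f:=\sum_s\mu(s)f(s)$, the *average reward* of $\pi$ is $\rho(M,\pi):=\mu_\pi r_\pi$. Its maximum over $\pi$ is $\rho^*$. The *gap* $\Delta$ is the least positive value of $\rho^*-\rho(M,\pi)$, or $1$ if there is none. A learner who collects rewards $r_0,r_1,\dots$ has *regret*

$$R_T:=T\rho^*-\sum_{t<T}r_t\qquad\text{and}\qquad R_T^\varepsilon:=T(\rho^*-\varepsilon)-\sum_{t<T}r_t$$

against an optimal and an $\varepsilon$-optimal policy, respectively. (The sign is chosen so that regret is a loss.)

We use two textbook facts.

- *Hoeffding's inequality* [2]: the mean of $n$ i.i.d. variables in $[0,1]$ differs from its expectation by more than $x$ with probability at most $2e^{-2nx^2}$.
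- *Kac's formula* [3]: in a finite irreducible chain with stationary distribution $\mu$, the mean return time to $s$ is $1/\mu(s)$.

### 1.2 Discussion

Auer and Ortner [1] analyze UCRL with several separate tools. A perturbation theorem of Cho and Meyer [4] determines how many samples are needed. The time taken to collect them is bounded by cutting suboptimal rounds into blocks and applying Markov's inequality and a second concentration bound. Policy changes need a further lemma, whose detailed proof is omitted, and failing confidence intervals need a bound on round lengths with an unspecified MDP-dependent constant.

We keep their division into three costs and their way of counting rounds. However, we never estimate the time taken to collect samples: the fictitious reward reduces that step to the inequality $T_M\mu_\pi(s)\ge1$. One elementary lemma replaces both the perturbation theorem and the lemma on policy changes.

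Later logarithmic bounds concern other algorithms. Tewari and Bartlett [5], building on Burnetas and Katehakis [6], obtain a bound with a different MDP-dependent constant. Jaksch, Ortner and Auer [7] prove a bound of order $D^2|S|^2|A|\varepsilon^{-1}\log T$ for UCRL2 in all MDPs of finite diameter $D$. They use an analysis of extended value iteration, $L_1$ concentration and martingale concentration. Their bound is often better, but does not dominate that of [1]. For instance, if there are two states and every step leads to the second with probability $\delta\le\frac12$, then $D^2=\delta^{-2}$, whereas the factor $T_M\kappa_M^2$ in [1] equals $1/(4\delta)$. Ortner [8] gives a short $\tilde O(\sqrt T)$ analysis of yet another algorithm, based on concentration results for Markov chains.

Most of our ingredients are known. Fictitious rewards for unknown states come from E³ [9] and R-Max [10], where they are part of the algorithm. Lemma 2 is the classical solution of Poisson's equation by first passage sums [11], and telescoping such a solution is standard [5, 6, 7]. The identity in Proposition 1 goes back to Schweitzer [12]. Bounds on the probability of a confidence failure after a given time appear, e.g., in [13]. The step we have not seen elsewhere is the use of the mixing time as a fictitious reward.

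Section 2 recalls the algorithm, Section 3 contains the whole proof, and Section 4 sharpens the dependence on $\varepsilon$.

## 2 The UCRL Algorithm

Fix the parameter $\alpha>2$. Let $N_t(s,a)$ count the visits to $(s,a)$ before step $t$, and let $\hat r_t,\hat p_t$ be the empirical mean rewards and transition frequencies. The confidence widths are

$$v_t(s,a):=\min\left\{1,\sqrt{\tfrac{\log(2t^\alpha|S||A|)}{2N_t(s,a)}}\right\},\qquad w_t(s,a):=\min\left\{1,\sqrt{\tfrac{\log(4t^\alpha|S|^2|A|)}{2N_t(s,a)}}\right\}.\tag{1}$$

For unvisited pairs, $v_t=w_t=\hat r_t=1$ and $\hat p_t=1/|S|$. Note that $v_t\le w_t$. The set $\mathcal M_t$ of *plausible* MDPs consists of the unichain MDPs $M'$ such that, for all $s,a,s'$,

$$r'(s,a)-\hat r_t(s,a)\le v_t(s,a),\qquad |p'(s,a,s')-\hat p_t(s,a,s')|\le w_t(s,a).$$

UCRL proceeds in rounds $k=1,2,\dots$, beginning at steps $0=t_1<t_2<\cdots$.

> **Round $k$.**
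> 1. Choose a policy $\pi_k$ maximizing $\sup_{M'\in\mathcal M_{t_k}}\rho(M',\pi)$.
> 2. In the current state $s_t$ play $a_t:=\pi_k(s_t)$, for as long as $v_t>v_{t_k}/2$ and $w_t>w_{t_k}/2$ hold at all pairs $(s,a)$.

The supremum need not be attained. We write $k(t)$ for the round containing step $t$.

## 3 Analysis for Unichain MDPs

### 3.1 The Last Inaccurate Estimate

Call step $t$ *accurate* if $|\hat r_t-r|\le v_t$ and $|\hat p_t-p|\le w_t$ in all entries. In that case $M\in\mathcal M_t$. Let $\sigma$ be the supremum of the inaccurate steps, or $0$ if there are none, and put $\zeta:=\sum_{j\ge1}j^{1-\alpha}<\infty$.

**Lemma 1.** $\mathbb E(\sigma)\le4\zeta$.

*Proof.* For each pair, draw in advance an i.i.d. sequence of rewards and successor states, and use its $n$-th entry at the $n$-th visit. For $m\ge n\ge1$, let $F(m,n)$ be the event that some estimate formed from the first $n$ entries of a sequence errs by more than the corresponding square root in (1), evaluated at $t=m$ and $N_t=n$. Hoeffding's inequality and a union bound give $\mathbb P(F(m,n))\le2m^{-\alpha}$.

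No error exceeds $1$. So if step $t$ is inaccurate, $F(t,n)$ occurs for some $1\le n\le t$. Since the square roots increase with $m$, the event $F(\max\{m,n\},n)$ then occurs for each $m=1,\dots,t$. Hence

$$\sigma\le\sum_{m,n\ge1}\mathbf 1_{F(\max\{m,n\},\,n)}.$$

Fewer than $2j$ pairs $(m,n)$ have maximum $j$, so $\mathbb E(\sigma)\le\sum_j2j\cdot2j^{-\alpha}$. ∎

### 3.2 Mixing Times and Fictitious Rewards

The bound involves the following two parameters from [1].

**Definition 2.** *Let $m_\pi(s,s')$ be the mean first passage time from $s$ to $s'$ under $\pi$, meaning the mean return time if $s=s'$. Set*

$$T_M:=\max_{\pi,s,s'}m_\pi(s,s'),\qquad \kappa_M:=\max_\pi\max_{s\ne z}\frac{m_\pi(s,z)}{2m_\pi(z,z)}.$$

By Kac's formula, the *mixing time* $T_M$ satisfies

$$T_M\,\mu_\pi(s)\ge1\quad\text{for all }\pi,s.\tag{2}$$

**Lemma 2.** *For every policy $\pi$ and every $f:S\to[0,B]$ there is an $h:S\to\mathbb R$ such that, at every state,*

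$$f+P_\pi h-h=\mu_\pi f\qquad\text{and}\qquad |h|\le2\kappa_M|S|B.$$

*Moreover, $\kappa_M|S|^2\ge1$.*

*Proof.* Pick $z$ with $\mu_\pi(z)\ge1/|S|$, so that $m_\pi(z,z)\le|S|$. For $s\ne z$ we get $1\le m_\pi(s,z)\le2\kappa_M|S|$, which also gives the last claim.

Start the chain in $s$, and let $h(s)$ be the expected sum of $f-\mu_\pi f$ over the steps before it is first in $z$. Thus $h(z)=0$ and $|h|\le2\kappa_M|S|B$. Conditioning on the first transition shows that $f+P_\pi h-h-\mu_\pi f$ vanishes outside $z$. This function has mean zero under $\mu_\pi$, so it vanishes at $z$ too. ∎

From now on let $c:=6\kappa_M|S|^2$.

**Proposition 1.** *If $t_k>\sigma$, then $\rho^*-\rho(M,\pi_k)\le cw$, where $w:=\max_sw_{t_k}(s,\pi_k(s))$.*

*Proof.* Write $\pi=\pi_k$ and take $h$ from Lemma 2 for $f=r_\pi$. Let $P',r',\mu'$ belong to $\pi$ in some $M'\in\mathcal M_{t_k}$. By stationarity $\rho(M',\pi)=\mu'(r'+P'h-h)$, and by Lemma 2 $\rho(M,\pi)=\mu'(r_\pi+P_\pi h-h)$. Since step $t_k$ is accurate,

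$$\rho(M',\pi)-\rho(M,\pi)=\mu'\big(r'-r_\pi+(P'-P_\pi)h\big)\le2w+|S|\cdot2w\cdot2\kappa_M|S|\le cw.$$

Finally, $\sup_{M'}\rho(M',\pi)\ge\rho^*$ by the choice of $\pi_k$, because $M$ is plausible. ∎

Fix $\varepsilon\in(0,1]$. To treat both kinds of regret at once, we compete with

$$\rho_\varepsilon:=\min\{\rho(M,\pi):\rho(M,\pi)>\rho^*-\varepsilon\}.$$

Note that $\rho_\varepsilon>\rho^*-\varepsilon$ and $\rho_\Delta=\rho^*$. Call a state $s$ *uncertain in round $k$* if $w_{t_k}(s,\pi_k(s))\ge\varepsilon/c$. Define the *fictitious reward* and its average by

$$f_k(s):=\begin{cases}T_M&\text{if $s$ is uncertain in round $k$,}\\ r(s,\pi_k(s))&\text{otherwise,}\end{cases}\qquad\quad g_k:=\mu_{\pi_k}f_k.$$

**Corollary 1.** *If $t_k>\sigma$, then $g_k\ge\rho_\varepsilon$.*

*Proof.* If some state is uncertain, then $g_k\ge1$ by (2). Otherwise $g_k=\rho(M,\pi_k)$, which exceeds $\rho^*-\varepsilon$ by Proposition 1. ∎

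### 3.3 Bounding the Regret

Fix $T>1$ and let $L:=\log(4T^\alpha|S|^2|A|)$, so that $L>2+\log T$. The stopping rule has three deterministic consequences.

**Proposition 2.** *Let $t<T$ and $k=k(t)$. Then*

*(i) $N_t(s,a)<2L/w_{t_k}(s,a)^2$ for all $(s,a)$, and*

*(ii) $t<2L(|S||A|+t_k)$.*

*Furthermore, (iii) at most $|S||A|L$ rounds begin before step $T$.*

*Proof.* Claim (i) follows from $w_t>w_{t_k}/2$ and (1). The logarithm in the definition of $w$ exceeds $2$, so $w_{t_k}^{-2}\le1+N_{t_k}$. Summing (i) over all pairs therefore gives (ii).

Since the logarithms in (1) increase with time, a width can be halved only if its count becomes positive and is at least quadrupled. Each pair thus ends at most $1+\log_4T$ rounds before step $T$, and $1+|S||A|(1+\log_4T)\le|S||A|L$. ∎

We now pass from the actual rewards to $f_k$, from $f_k$ to $g_k$, and from $g_k$ to $\rho_\varepsilon$.

#### 3.3.1 Cost of the Fictitious Rewards

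If $s_t$ is uncertain in round $k(t)$, then $N_t(s_t,a_t)<2c^2L/\varepsilon^2$ by (i). Each visit increases this count, so this happens at most $2c^2L/\varepsilon^2+1\le3c^2L/\varepsilon^2$ times per pair. At all other steps $f_{k(t)}(s_t)=r(s_t,a_t)$. Hence

$$\mathbb E\sum_{t<T}f_{k(t)}(s_t)\le\mathbb E\sum_{t<T}r_t+\frac{3c^2T_M|S||A|L}{\varepsilon^2}.\tag{3}$$

#### 3.3.2 Cost of Policy Changes

Take $h_k$ from Lemma 2 for $\pi_k$ and $f_k$, with $B=T_M$. The history up to $s_t$ determines $\pi_{k(t)}$, $f_{k(t)}$ and $h_{k(t)}$. Given this history, $h_{k(t)}(s_{t+1})$ has mean $(P_{\pi_{k(t)}}h_{k(t)})(s_t)$. Therefore

$$\mathbb E\,g_{k(t)}=\mathbb E\big(f_{k(t)}(s_t)+h_{k(t)}(s_{t+1})-h_{k(t)}(s_t)\big).$$

Sum over $t<T$. Within each round the differences telescope to at most $4\kappa_M|S|T_M$, so (iii) gives

$$\mathbb E\sum_{t<T}g_{k(t)}\le\mathbb E\sum_{t<T}f_{k(t)}(s_t)+4\kappa_MT_M|S|^2|A|L.\tag{4}$$

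#### 3.3.3 Cost of Inaccurate Estimates

By (ii), at most $3L(|S||A|+\sigma)$ steps $t<T$ lie in rounds with $t_k\le\sigma$. At these steps $\rho_\varepsilon-g_{k(t)}\le1$, and at all others $\rho_\varepsilon-g_{k(t)}\le0$ by Corollary 1. Taking expectations and using Lemma 1,

$$T\rho_\varepsilon\le\mathbb E\sum_{t<T}g_{k(t)}+3L(|S||A|+4\zeta).\tag{5}$$

#### 3.3.4 Adding Up

**Theorem 1.** *Let $C:=120(\alpha+4)\zeta$, which depends only on $\alpha$. For every unichain MDP, every $\varepsilon>0$ and every $T>1$, UCRL satisfies*

$$\mathbb E(R_T^\varepsilon)<C\,\frac{|A|T_M\kappa_M^2|S|^5}{\varepsilon^2}\log T\qquad\text{and}\qquad\mathbb E(R_T)<C\,\frac{|A|T_M\kappa_M^2|S|^5}{\Delta^2}\log T.$$

*Proof.* For $\varepsilon>1$ we have $R_T^\varepsilon<0$, so let $\varepsilon\le1$. Put $Q:=|A|T_M\kappa_M^2|S|^5/\varepsilon^2$. Since $\rho_\varepsilon>\rho^*-\varepsilon$ and $\rho_\Delta=\rho^*$, both claims follow from

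$$T\rho_\varepsilon-\mathbb E\sum_{t<T}r_t<CQ\log T.\tag{6}$$

From $\kappa_M|S|^2\ge1$ we get $Q\ge|S||A|\ge2$ and $Q\ge2\kappa_MT_M|S|^2|A|$. If $T<|S||A|$, the left side of (6) is at most $T<Q$, and we are done. Otherwise $L\le(\alpha+4)\log T$, and adding (3), (4) and (5) bounds the left side by

$$(108+2+3+6\zeta)\,QL<120\,\zeta QL\le CQ\log T.\qquad∎$$

**Remark 1.** Theorem 2 of [1] states these bounds with the additional term $3T_M|S|^2|A|^2\log_2\frac{T}{|S||A|}$. For $T\ge|S||A|$ this term is nonnegative, so Theorem 1 implies that statement. For $T<|S||A|$ the term must be read as zero, which Theorem 1 also covers. Indeed, duplicating actions leaves $T_M$, $\kappa_M$ and $\Delta$ unchanged and would send the literal bound to $-\infty$ for fixed $T$, whereas $R_T\ge-T$.

## 4 Remarks on the Dependence on the Accuracy

A graded fictitious reward replaces $\varepsilon^2$ and $\Delta^2$ in Theorem 1 by $\varepsilon$ and $\Delta$, the dependence known for UCRL2 [7]. At uncertain states, set instead

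$$f_k(s):=r(s,\pi_k(s))+T_M\min\{1,\,c\,w_{t_k}(s,\pi_k(s))\}.$$

Corollary 1 still holds. If some state is uncertain, then so is the state of largest width $w$, and (2) and Proposition 1 give $g_k\ge\rho(M,\pi_k)+\min\{1,cw\}\ge\rho^*$. Thus (5) is unchanged. Since now $f_k\le2T_M$, the last term of (4) doubles.

By Proposition 2(i), a visit with count $n\ge1$ has $w_{t_k}<\sqrt{2L/n}$. The excess reward paid to one pair is therefore at most

$$T_M\Big(1+\sum_{1\le n<2c^2L/\varepsilon^2}c\sqrt{2L/n}\Big)\le T_M\Big(1+\frac{4c^2L}{\varepsilon}\Big).$$

Use this in (3) and put $Q:=|A|T_M\kappa_M^2|S|^5/\varepsilon$. The three costs then total at most $(145+4+3+6\zeta)QL$, and the improved bounds follow with $C=160(\alpha+4)\zeta$.

## 5 Conclusion and Outlook

The regret bound for UCRL follows from one application of Hoeffding's inequality, Poisson's equation, and deterministic counting. The argument depends on (2), which says that every policy spends a positive fraction of its time in every state. In communicating MDPs a policy may never reach its uncertain states, so no fictitious reward placed there would raise its average. That setting calls for a different argument, such as the one in [7].

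## References

[1] P. Auer and R. Ortner. Logarithmic online regret bounds for undiscounted reinforcement learning. In *Advances in NIPS 19*, pages 49–56, 2006.

[2] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

[3] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.

[4] G. E. Cho and C. D. Meyer. Markov chain sensitivity measured by mean first passage times. *Linear Algebra Appl.*, 316:21–28, 2000.

[5] A. Tewari and P. L. Bartlett. Optimistic linear programming gives logarithmic regret for irreducible MDPs. In *Advances in NIPS 20*, 2007.

[6] A. N. Burnetas and M. N. Katehakis. Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.*, 22(1):222–255, 1997.

[7] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

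[8] R. Ortner. Regret bounds for reinforcement learning via Markov chain concentration. arXiv:1808.01813, 2018.

[9] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Mach. Learn.*, 49:209–232, 2002.

[10] R. I. Brafman and M. Tennenholtz. R-max – a general polynomial time algorithm for near-optimal reinforcement learning. *J. Mach. Learn. Res.*, 3:213–231, 2002.

[11] C. Derman and A. F. Veinott, Jr. A solution to a countable system of equations arising in Markovian decision processes. *Ann. Math. Statist.*, 38:582–584, 1967.

[12] P. J. Schweitzer. Perturbation theory and finite Markov chains. *J. Appl. Probab.*, 5:401–413, 1968.

[13] V. Boone and B. Gaujal. Logarithmic regret of exploration in average reward Markov decision processes. arXiv:2502.06480, 2025.
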